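\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\Jef}{\mathrm{D}_{\mathrm{J}}}
\newcommand{\cost}{\mathcal{V}}
\newcommand{\dcost}{\mathcal{V}_{\mathrm{diff}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal initial sampling of weighted characteristics\\ for reaction-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
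\maketitle

\begin{abstract}
A reaction-diffusion equation can be solved by particles that follow the probability flow and carry a weight. The reaction drives the weights apart, and the usual remedy is resampling. Hou and Li proposed to change only the distribution from which the particles start. We ask how far this can go. We study the smallest relative second moment of the weights that one initial distribution can guarantee throughout $[0,T]$. This cost determines the number of particles needed. For the Fisher--KPP equation in $\R^d$ with Gaussian mixture data, it equals $\frac d2\log T+O(1)$. For isotropic Gaussian data, we find where each particle comes to rest, and deduce that a log-uniform initial radius is asymptotically optimal. For the Ornstein--Uhlenbeck equation with a linear source, the cost grows linearly in $T$ with an explicit constant. For linear reactions on the torus, it is sublinear exactly when the limiting probability flow is conservative. For Wasserstein--Fisher--Rao gradient flows, it is bounded for all time in terms of the square root of the initial Jeffreys divergence, and this order is sharp. In each of these families, particles that diffuse can have exponential cost from every initial distribution.
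\end{abstract}

\section{Introduction}\label{sec:intro}

Positive solutions of the reaction-diffusion-advection equation
\begin{equation}\label{eq:pde}
  \partial_t\rho+\nabla\!\cdot(\rho\,b)=\gamma\Delta\rho+g(t,x,\rho)\,\rho
\end{equation}
have two standard representations by weighted particles. In the Feynman--Kac representation the particles diffuse. In the probability-flow representation they move along the characteristics of the velocity $b-\gamma\nabla\log\rho$. In both, the weight of a particle grows at the local rate $g$. After some time a few particles usually hold almost all the mass, and sequential Monte Carlo methods correct this by resampling~\cite{kong,delmoral}.

Hou and Li~\cite{houli} recently built a neural solver on the second representation, and they do not resample. They draw the initial positions from distributions fitted to the places where the later mass comes from, and compensate in the initial weights. They test this on the Ornstein--Uhlenbeck (OU) equation with a linear source, the Fisher--KPP equation and a Wasserstein--Fisher--Rao (WFR) gradient flow, up to time $T\le2$.

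This raises a question that, to our knowledge, has not been studied. \emph{Can a choice made at time zero replace resampling over a long time interval, and how many particles does it then need?} A single time is easy, since some initial distribution makes all weights equal at that time. The difficulty is that the mass at different times comes from different places. We therefore minimize, over the initial distribution, the largest relative second moment of the weights on $[0,T]$, and call the value the sampling cost. Our results are:
\begin{itemize}
  \item upper and lower bounds for general reactions, including the bound $1+\frac12\log(M(T)/M(0))$ when $g\ge0$, where $M$ is the mass, and a formula for the long-time constant (Section~\ref{sec:general});
  \item the exact linear growth rate for the OU equation, and a criterion for linear growth on the torus in terms of the recurrence of the limiting flow (Section~\ref{sec:linear});
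  \item the cost $\frac d2\log T+O(1)$ for the Fisher--KPP equation and, for isotropic data, the final positions of the particles and an explicit asymptotically optimal distribution (Section~\ref{sec:kpp});
  \item a bound for WFR gradient flows that is uniform in time and needs no convexity or functional inequality for the target (Section~\ref{sec:wfr}).
\end{itemize}
Table~\ref{tab:summary} shows that both ingredients of the method are needed. The cost is exponential or worse if the particles start from the physical distribution, and also if they diffuse.

\begin{table}[t]
\centering
\caption{Relative second moment of the weights without resampling, for Gaussian data (isotropic in the last two rows). Exponents and constants are given to leading order. In the last row $T\to\infty$, the target is a translate of $\rho_0$, and $\Jef$ is their Jeffreys divergence.}
\label{tab:summary}
\smallskip
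\small
\begin{tabular}{@{}lccc@{}}
\toprule
 & Characteristics, & Diffusing particles, & Characteristics,\\
Problem & physical start & best start & best start\\
\midrule
OU with linear source & $\exp(\gamma|a|^2T^2/\kappa)$ & $\exp(2\gamma|a|^2T/\kappa^2)$ & $\frac12|a|\sqrt{\gamma/(\pi\kappa)}\;T$\\[2pt]
Fisher--KPP & $\exp(kT)$ & $\exp(kT)$ & $\frac d2\log T$\\[2pt]
WFR & $\exp(c_1\Jef)$ & $\exp(c_2\Jef)$ & $\asymp1+\sqrt{\Jef}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.} The closest work is~\cite{houli}. It shows that the initial distribution does not affect the represented density, but gives no variance estimate. For particle systems with resampling, a number of particles proportional to $T$ controls the variance of the mass under mixing conditions~\cite{cerou}. Twisted and controlled methods reduce the variance further by changing the dynamics~\cite{whiteley,heng}. Here the dynamics are fixed and the particles stay independent. Averaging a proposal along the orbits of a deterministic flow is the idea of non-equilibrium importance sampling~\cite{rotskoff,thin,cao}, where the flow is designed for one fixed target.

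Covering a family of distributions by one proposal is a classical problem. The logarithm of our cost is the R\'enyi radius of order two of such a family~\cite{sibson,nakiboglu}; see~\cite{yagli} for its asymptotics in multinomial models and~\cite{cerouheas} for worst-case proposals in relative entropy. Theorem~\ref{thm:upper}(i) is an elementary variant of Shtarkov's envelope construction~\cite{shtarkov}, and related path lengths govern annealed samplers~\cite{syed}. The $1/k$ ensemble~\cite{hesselbo} covers nested uniform distributions at logarithmic cost, and is a precursor of Theorem~\ref{thm:upper}(ii). In our problem the family is defined implicitly by a PDE and its flow, and most of the work is to determine its geometry.

The distinction between conservative and dissipative flows also governs the maxima of stationary stable processes~\cite{samorodnitsky}, and our long-time constant is an $L^2$ analogue of Pickands' constant~\cite{dieker}. For Fisher--KPP we use the convergence to a traveling front~\cite{bramson,rrr} and a Liouville theorem~\cite{bh}, combined as in~\cite{hnrr}. These results describe the density, whereas we need the trajectories and their weights. For WFR flows we use the dissipation identity for the Jeffreys divergence from~\cite{carrillo,crucinio}.

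Section~\ref{sec:general} defines the cost and states the general bounds. Section~\ref{sec:models} treats the three families of equations, and Section~\ref{sec:conclusion} discusses the scope of the results. Appendix~\ref{app:general} proves the general bounds, and Appendices~\ref{app:linear}--\ref{app:wfr} prove the results for the three families.

\section{Sampling cost of weighted characteristics}\label{sec:general}

We first express the variance of the weights through a path of densities on the initial positions (Section~\ref{sec:setting}). We then construct initial distributions that cover this path (Section~\ref{sec:upper}) and bound the cost from below (Section~\ref{sec:lower}).

\subsection{Problem setting}\label{sec:setting}

We consider \eqref{eq:pde} with $\gamma>0$ on $\R^d$ or on the torus $\T^d$. We write $g_\rho(t,y)=g(t,y,\rho(t,y))$ and $v_\rho=b-\gamma\nabla\log\rho$, so that $\partial_t\rho+\nabla\!\cdot(\rho v_\rho)=g_\rho\rho$.

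\begin{assumption}\label{ass:flow}
The solution $\rho$ is smooth and positive, $\rho_0$ has finite mass, $g_\rho$ is continuous, and $\int_0^T\!\int|g_\rho|\rho<\infty$ for every $T$. The velocity $v_\rho$ is smooth and generates a flow of diffeomorphisms $\Phi_t$, $t\ge0$.
\end{assumption}

Let $M(t)=\int\rho_t$, $\bar\rho_t=\rho_t/M(t)$ and $\bar g(t)=\int g_\rho\,\bar\rho_t$. By Liouville's formula,
\begin{equation}\label{eq:W}
  W_t(x):=\rho_0(x)\exp\int_0^tg_\rho\bigl(u,\Phi_u(x)\bigr)\dd u=\rho\bigl(t,\Phi_t(x)\bigr)\det\nabla\Phi_t(x).
\end{equation}
We call $p_t:=W_t/M(t)$ the \emph{ancestral density}. It describes where the mass present at time $t$ started, and $\Phi_t$ maps it to $\bar\rho_t$. From \eqref{eq:W} we get $\dot M=\bar gM$ and
\begin{equation}\label{eq:p}
  \partial_tp_t(x)=\bigl(g_\rho(t,\Phi_t(x))-\bar g(t)\bigr)\,p_t(x).
\end{equation}

As in~\cite{houli}, a particle starts at $X_0\sim q$, moves along $X_t=\Phi_t(X_0)$ and has the weight $e^{\lambda_t}=W_t(X_0)/q(X_0)$. Then $\E[e^{\lambda_t}f(X_t)]=\int f\rho_t$, and the relative second moment of the weight is
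\[
  V_t(q):=\frac{\E[e^{2\lambda_t}]}{M(t)^2}=\int\frac{p_t^2}{q}\dd x .
\]
With $N$ independent particles, the mass estimate $\frac1N\sum_ie^{\lambda^i_t}$ has relative mean-square error $(V_t(q)-1)/N$, and the effective sample size is asymptotic to $N/V_t(q)$ as $N\to\infty$.

\begin{definition}[Sampling cost]\label{def:cost}
The \emph{sampling cost} up to time $T$ is
\[
  \cost(T):=\inf_q\,\sup_{0\le t\le T}V_t(q),
\]
where the infimum runs over positive probability densities.
\end{definition}

Lower bounds on $\cost$ also apply to the separate ensembles that~\cite{houli} uses for different periods. Suppose that period $j$ uses $N_j$ particles drawn from $q^j$, and let $N=\sum_jN_j$. The mixture $q=\sum_jN_jq^j/N$ satisfies $V_t(q)/N\le V_t(q^j)/N_j$, so one ensemble of the same total size does at least as well.

For comparison, a \emph{diffusing particle} solves $\mathrm dY_t=b(t,Y_t)\dd t+\sqrt{2\gamma}\dd B_t$ with $Y_0\sim q$. Its weight and its cost are
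\[
  \Gamma_T=\frac{\rho_0(Y_0)}{q(Y_0)}\exp\int_0^Tg_\rho(t,Y_t)\dd t,
  \qquad
  \dcost(T):=\inf_q\frac{\E[\Gamma_T^2]}{M(T)^2}.
\]
In all our examples the Feynman--Kac formula gives $\E[\Gamma_Tf(Y_T)]=\int f\rho_T$. The comparison favors the diffusing particles, because $\dcost$ involves only the final time.

\subsection{Upper bounds}\label{sec:upper}

\begin{theorem}[One distribution for all times]\label{thm:upper}
Let Assumption~\ref{ass:flow} hold.
\begin{enumerate}
  \item[(i)] Let $T\le\infty$, and suppose that $L:=\frac12\int_0^T\!\int|g_\rho-\bar g|\,\bar\rho_t\dd y\dd t$ is finite. Then
  \[
    q=\frac1{1+L}\Bigl(p_0+\int_0^T(\partial_tp_t)_+\dd t\Bigr)
  \]
  is a probability density with $p_t/q\le1+L$ for all $t\le T$. In particular, $\cost(T)\le1+L$.
  \item[(ii)] Suppose that $g_\rho(t,\cdot)\ge\underline g(t)$ with $\underline g\in L^1(0,T)$. Let $s(t)=\int_0^t(\bar g-\underline g)$ and $S=s(T)$. Then
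  \[
    q=\frac1{2+S}\Bigl(p_0+p_T+\int_0^Tp_t\dd s(t)\Bigr)
  \]
  satisfies $V_t(q)\le1+S/2$ for all $t\le T$. In particular, if $g_\rho\ge0$, then
  \begin{equation}\label{eq:logmass}
    \cost(T)\le1+\frac12\log\frac{M(T)}{M(0)}.
  \end{equation}
\end{enumerate}
\end{theorem}

Thus a bounded reaction rate costs at most $O(T)$, in every dimension and without any mixing condition. Theorem~\ref{thm:kpp} will show that the factor $\frac12$ in \eqref{eq:logmass} cannot be lowered. The proof uses only \eqref{eq:p}, so the theorem also holds for the density induced by a learned velocity.

\subsection{Lower bound and the long-time constant}\label{sec:lower}

Let $\E_t$ denote the expectation over $X_0\sim p_t$, that is, over a particle chosen according to its mass at time $t$. The cost is large if such a particle soon loses its share of the mass.

\begin{proposition}[Lower bound]\label{prop:lower}
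Let Assumption~\ref{ass:flow} hold, let $0\le T_0<T$, and let $s$ be absolutely continuous with $\dot s>0$. With $S=s(T)-s(T_0)$,
\begin{equation}\label{eq:lower}
  \cost(T)\ge\frac1{4S}\left(\int_{T_0}^T\E_t\biggl[\Bigl(\int_t^T\frac{p_u^2}{p_t^2}\dd s(u)\Bigr)^{-1/2}\biggr]\dd s(t)\right)^2 .
\end{equation}
\end{proposition}

This bound is asymptotically exact when the future of a typical particle has a limiting law. Under $\E_t$, consider the random path
\[
  Q^t(u):=\frac{p_{t+u}}{p_t}(X_0)=\exp\int_t^{t+u}\bigl(g_\rho(r,X_r)-\bar g(r)\bigr)\dd r,\qquad u\ge0.
\]
We write $\|Q\|_{(\ell)}$ for the norm in $L^2(0,\ell)$ and $\|Q\|\in(0,\infty]$ for the norm in $L^2(0,\infty)$.

\begin{theorem}[Long-time constant]\label{thm:constant}
Let Assumption~\ref{ass:flow} hold, and let $Q$ be a positive continuous random path. Suppose that, for every $\ell$, the path $Q^t$ converges in law to $Q$ in $C[0,\ell]$ as $t\to\infty$, and $\sup_t\E_t\max_{u\le\ell}\bigl(Q^t(u)^4+Q^t(u)^{-4}\bigr)<\infty$. Define
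\begin{equation}\label{eq:chi}
  \chi:=\frac14\Bigl(\E\,\|Q\|^{-1}\Bigr)^2 .
\end{equation}
Then $\limsup_{T\to\infty}\cost(T)/T\le\chi$. If in addition $\|Q^t\|$ converges in law to $\|Q\|$, then $\cost(T)/T\to\chi$.
\end{theorem}

\section{Sharp costs for three families of equations}\label{sec:models}

We now treat the three types of equations in~\cite{houli}. With a linear source, the particles that carry the mass can be replaced at a steady rate. For Fisher--KPP, a particle keeps its mass once the front has passed it. For a WFR flow, the total change of the ancestral density is finite. These mechanisms give linear, logarithmic and bounded cost.

\subsection{OU equation and other linear reactions}\label{sec:linear}

\begin{theorem}[OU equation with a linear source]\label{thm:ou}
On $\R^d$, let $b(x)=-\kappa x$ and $g(x)=a^\top x$ with $\kappa>0$ and $a\ne0$, and let $\rho_0$ be a multiple of a Gaussian density. Then, as $T\to\infty$,
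\[
  \cost(T)\sim\frac{|a|}2\sqrt{\frac{\gamma}{\pi\kappa}}\;T,
  \qquad
  \log V_T(\bar\rho_0)\sim\frac{\gamma|a|^2}{\kappa}\,T^2,
  \qquad
  \log\dcost(T)\sim\frac{2\gamma|a|^2}{\kappa^2}\,T .
\]
\end{theorem}

From the physical distribution, characteristics are therefore much worse than diffusing particles. From the best distribution they are much better.

Next let $b=b(x)$, $g=g(x)$ and $\rho_0>0$ be smooth on $\T^d$. Let $\Lambda$ and $\varphi>0$ be the principal eigenvalue and eigenfunction of $\gamma\Delta-\nabla\!\cdot(b\,\cdot)+g$, with $\int\varphi=1$. The velocity converges to $v_\infty=b-\gamma\nabla\log\varphi$, whose flow we denote by $\Psi_u$. We define $\chi$ by \eqref{eq:chi} with
\[
  Q(u)=Q(u,y)=\exp\int_0^u\bigl(g(\Psi_ry)-\Lambda\bigr)\dd r,\qquad y\sim\varphi .
\]
The flow is \emph{conservative} if, for every measurable set $E$, the backward orbit of almost every point of $E$ spends infinite time in $E$.

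\begin{theorem}[Linear reactions on the torus]\label{thm:torus}
In this setting:
\begin{enumerate}
  \item[(i)] there is $\theta>0$, depending on the equation, such that $\theta\chi\le\liminf\cost(T)/T\le\limsup\cost(T)/T\le\chi$;
  \item[(ii)] $\cost(T)=o(T)$ if and only if $\Psi$ is conservative; in particular, $\cost(T)\asymp T$ if $b$ is a gradient and $g$ is not constant;
  \item[(iii)] if almost every orbit of $\Psi$ converges to a hyperbolic sink, then $\cost(T)/T\to\chi$;
  \item[(iv)] $\dcost(T)$ grows exponentially whenever $g$ is not constant.
\end{enumerate}
\end{theorem}

The hypothesis of (iii) holds, for example, when $v_\infty$ is the gradient of a Morse function.

\subsection{Fisher--KPP equation}\label{sec:kpp}

We next consider, on $\R^d$ and with $k,K>0$,
\begin{equation}\label{eq:kpp}
  \partial_t\rho=\gamma\Delta\rho+k\rho\,(1-\rho/K).
\end{equation}

\begin{theorem}[Logarithmic cost]\label{thm:kpp}
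Let $\rho_0$ be a positive multiple of a finite Gaussian mixture. Then Assumption~\ref{ass:flow} holds for \eqref{eq:kpp}, and as $T\to\infty$,
\[
  \cost(T)=\frac d2\log T+O(1),\qquad \log\dcost(T)\sim kT .
\]
\end{theorem}

The leading term of $\cost$ depends only on the dimension. Since $M(T)\asymp T^d$, the equation with $\rho_0\le K$ attains \eqref{eq:logmass} up to a bounded term.

The distribution of Theorem~\ref{thm:upper}(ii) is defined through the solution. To replace it by an explicit one, we follow a particle from the tail of $\rho_0$ until the front overtakes it.

\begin{proposition}[Final positions and weights]\label{prop:stop}
Let $\rho_0(x)=Ae^{-|x|^2/(2\sigma^2)}$ with $A,\sigma>0$. For every $x$, the limits $\Phi_\infty(x)=\lim_{t\to\infty}\Phi_t(x)$ and $W_\infty(x)=\lim_{t\to\infty}W_t(x)$ exist. As $|x|\to\infty$,
\[
  |\Phi_\infty(x)|\sim\sqrt{\frac\gamma k}\,\frac{|x|^2}{\sigma^2},
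  \qquad
  W_\infty(x)\sim2K\Bigl(\frac\gamma k\Bigr)^{d/2}\frac{|x|^d}{\sigma^{2d}} .
\]
\end{proposition}

The reaction thus turns the Gaussian tail into a power law in the initial position. The mass at time $t$ comes from radii of order $\sqrt t$, and each dyadic range of radii needs the same number of particles.

\begin{theorem}[An explicit optimal distribution]\label{thm:explicit}
Let $\rho_0$ be as in Proposition~\ref{prop:stop}, and let $\omega$ be the area of the unit sphere in $\R^d$, with $\omega=2$ for $d=1$. For $T\ge3$, set $r_T=\sqrt T\log T$, $\epsilon_T=(\log T)^{-1/2}$ and
\[
  q_T(x)=(1-\epsilon_T)\,\frac{\one\{1\le|x|\le r_T\}}{\omega\,|x|^d\log r_T}+\epsilon_T\,\bar\rho_0(x).
\]
Then, as $T\to\infty$,
\[
  \sup_{t\le T}V_t(q_T)\sim\frac d2\log T,\qquad\text{whereas}\qquad\log V_T(\bar\rho_0)\sim kT .
\]
\end{theorem}

The second term of $q_T$ is a defensive component in the sense of~\cite{hesterberg}. The distribution needs no pilot run and no predicted density, and it does not depend on $\gamma$, $k$ or $K$. At a fixed relative mean-square error of the mass, $N$ particles drawn from $\bar\rho_0$ last until a time of about $k^{-1}\log N$. With $q_T$, the time that can be reached is exponential in $N$.

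\subsection{Wasserstein--Fisher--Rao gradient flows}\label{sec:wfr}

Finally, let $\rho_0$ and a target $\rho_*$ be smooth positive probability densities, let $\beta>0$, and consider
\begin{equation}\label{eq:wfr}
  \partial_t\rho=\gamma\nabla\!\cdot\Bigl(\rho\nabla\log\frac\rho{\rho_*}\Bigr)-\beta\rho\log\frac\rho{\rho_*}.
\end{equation}
Write $\Jef=\KL(\rho_0\|\rho_*)+\KL(\rho_*\|\rho_0)$, and suppose that it is finite. As in~\cite{houli}, we assume enough decay at infinity to differentiate the relative entropies under the integral and to integrate by parts. This is automatic on $\T^d$.

For a learned velocity $v$, admissible in the sense of~\cite{houli}, the induced density $\mu$ solves $\partial_t\mu+\nabla\!\cdot(\mu v)=-\beta\mu\log(\mu/\rho_*)$ with $\mu_0=\rho_0$. The training objective of~\cite{houli} is
\[
  J_{\mathrm{reg}}(v)=\int_0^T\!\!\int\bar\mu_t\,|R_v|^2\dd y\dd t,\qquad R_v=v+\gamma\nabla\log\frac\mu{\rho_*},\qquad\bar\mu_t=\frac{\mu_t}{\int\mu_t}.
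\]

\begin{theorem}[Bounded cost]\label{thm:wfr}
Let Assumption~\ref{ass:flow} and the decay condition hold.
\begin{enumerate}
  \item[(i)] There is one initial distribution for which $e^{\lambda_t}/M(t)\le1+\frac12\sqrt{\Jef}$ for every particle and every $t\ge0$. In particular, $\sup_T\cost(T)\le1+\frac12\sqrt{\Jef}$.
  \item[(ii)] Under the same integrability and decay conditions on $\mu$, the sampling cost of the particles moved by $v$ is at most
  \[
    1+\frac12\sqrt{\beta T\Bigl(\KL(\rho_0\|\rho_*)+\frac{J_{\mathrm{reg}}(v)}{4\gamma}\Bigr)}.
  \]
  \item[(iii)] If $\rho_*=\mathcal N(0,I)$ and $\rho_0=\mathcal N(m_0,I)$, then $\sup_T\cost(T)\ge\frac{\beta}{\beta+\gamma}\sqrt{\Jef/(4\pi)}$. Moreover, as $T\to\infty$,
  \[
    \log V_T(\rho_0)\to\frac{\beta^2\,\Jef}{(\beta+\gamma)^2},
    \qquad
    \log\dcost(T)\to\frac{\gamma\beta^2\,\Jef}{(\beta+\gamma)(\beta+2\gamma)^2}.
  \]
\end{enumerate}
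\end{theorem}

For products of $d$ identical factors, the bound in (i) is of order $\sqrt d$. For the four-mode target of~\cite[Section~4.3]{houli}, convexity gives $\KL(\rho_*\|\rho_0)\le31.4$, and comparison with the first mode gives $\KL(\rho_0\|\rho_*)\le1.8$. In that example, part (i) keeps every weight below four times the mean for all time.

\section{Conclusion and discussion}\label{sec:conclusion}

For weighted characteristics, the initial distribution can replace resampling. A bounded reaction rate requires at most a linear number of particles in $T$, Fisher--KPP a logarithmic number, and WFR gradient flows a bounded number. This relies on the deterministic motion, which makes the whole history of a weight a function of the starting point.

The orders $T$ and $\log T$ are not caused by random sampling. For Fisher--KPP with $\gamma=k=K=1$, the shell $t/2\le|y|\le t$ holds a fixed fraction of the mass. By Lemma~\ref{lem:bulk}(iii), a characteristic that lies in it at a large time $t$ has left it for good by time $3t$. At least $\log_3T-O(1)$ characteristics are therefore needed to keep the shell occupied, however they are placed and weighted. For the OU equation, \eqref{eq:ou_coordinates} shows that each characteristic spends a bounded time within one standard deviation of the mean, so order $T$ characteristics are needed.

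The results have several limitations. Except in Theorem~\ref{thm:explicit}, the initial distributions are defined through the flow, and we do not bound the work needed to compute them. In particular, Theorem~\ref{thm:wfr} is not an efficient sampler for arbitrary targets. We do not treat time discretization or the training of the velocity. On the torus, the exact constant is established only under the hypothesis of Theorem~\ref{thm:torus}(iii) or when it is zero. It remains open how accurate a predicted flow must be to attain these costs, and which explicit distribution is optimal for Fisher--KPP with non-radial data.

\appendix

\section{The general bounds}\label{app:general}

This appendix proves the results of Section~\ref{sec:general}. Here and below, $c$ and $C$ denote positive constants that depend on the problem data and may change from line to line.

\subsection{Upper bounds}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
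(i) By \eqref{eq:p}, $\int(\partial_tp_t)_+\dd x=\int(g_\rho-\bar g)_+\bar\rho_t=\frac12\int|g_\rho-\bar g|\bar\rho_t$, so $q$ has unit mass. Moreover, $p_t\le p_0+\int_0^t(\partial_up_u)_+\dd u\le(1+L)q$. Multiplying by $p_t/q$ and integrating gives $V_t(q)\le1+L$.

(ii) Let $U_t=e^{s(t)}p_t$. By \eqref{eq:p}, $\dot U_t=(g_\rho-\underline g)U_t\ge0$ and $\int\dot U_t\dd x=\dot se^{s}$. Since $e^{-s}\dot U=\partial_tp+\dot sp$,
\[
  (2+S)\,q=2p_0+\int_0^Te^{-s(u)}\dot U_u\dd u .
\]
The Cauchy--Schwarz inequality gives, pointwise in $x$,
\[
  U_t^2=\Bigl(p_0+\int_0^t\dot U_u\dd u\Bigr)^2
  \le\Bigl(2p_0+\int_0^te^{-s}\dot U\dd u\Bigr)\Bigl(\frac{p_0}2+\int_0^te^{s}\dot U\dd u\Bigr).
\]
The first factor is at most $(2+S)q$. The integral of the second over $x$ is $\frac12+\int_0^t\dot se^{2s}\dd u=\frac12e^{2s(t)}$. Hence $V_t(q)=e^{-2s(t)}\int U_t^2/q\le(2+S)/2$. \qed

\subsection{Lower bound}

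\paragraph{Proof of Proposition~\ref{prop:lower}.}
Let $H_t(x)=\int_t^Tp_u(x)^2\dd s(u)$. For every $q$, averaging in time and applying the Cauchy--Schwarz inequality gives
\[
  S\sup_{t\le T}V_t(q)\ge\int\frac{H_{T_0}}q\dd x\ge\Bigl(\int\sqrt{H_{T_0}}\dd x\Bigr)^2 .
\]
Differentiating $\sqrt{H_t}$ in $t$ shows that
\begin{equation}\label{eq:sqrt}
  \sqrt{H_{T_0}}=\frac12\int_{T_0}^Tp_t\,\Bigl(\frac{H_t}{p_t^2}\Bigr)^{-1/2}\dd s(t).
\end{equation}
Integrating over $x$ gives \eqref{eq:lower}. \qed

\subsection{The long-time constant}

\paragraph{Proof of Theorem~\ref{thm:constant}.}
Fix $\ell$, and let $\Theta$ be the maximum of $Q^t$ and $1/Q^t$ on $[0,\ell]$. For $0<u\le\ell$,
\[
  \|Q^t\|_{(\ell)}\le\ell^{1/2}\Theta,\qquad\|Q^t\|_{(u)}^{-1}\le u^{-1/2}\Theta,\qquad Q^t(u)^2/\|Q^t\|_{(\ell)}\le\ell^{-1/2}\Theta^3 .
\]
By the moment assumption, the expectations of these three quantities converge as $t\to\infty$, and so do their integrals in $u$.

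Set $f_t=\bigl(\int_t^{t+\ell}p_u^2\dd u\bigr)^{1/2}=p_t\|Q^t\|_{(\ell)}$. Then $\int f_t\dd x\to Z_\ell:=\E\|Q\|_{(\ell)}$. Identity \eqref{eq:sqrt} on $[t,t+\ell]$ also gives $\int f_t\dd x=\frac12\int_0^\ell\E_{t+u}\|Q^{t+u}\|_{(\ell-u)}^{-1}\dd u$. Therefore
\begin{equation}\label{eq:Z}
  \frac{Z_\ell}\ell=\frac1{2\ell}\int_0^\ell\E\|Q\|_{(u)}^{-1}\dd u\longrightarrow\sqrt\chi\qquad\text{as }\ell\to\infty .
\end{equation}

Let $F=\int_0^Tf_t\dd t$, so that $\int F\dd x=(Z_\ell+o(1))T$. For $\ell\le r\le T$ we have $F\ge\int_0^\ell f_{r-u}\dd u$, and hence $1/F\le\ell^{-2}\int_0^\ell f_{r-u}^{-1}\dd u$. Thus
\[
  \int\frac{p_r^2}F\dd x\le\frac1{\ell^2}\int_0^\ell\E_{r-u}\biggl[\frac{Q^{r-u}(u)^2}{\|Q^{r-u}\|_{(\ell)}}\biggr]\dd u .
\]
The right-hand side does not depend on $T$ and tends to $Z_\ell/\ell^2$ as $r\to\infty$. Given $\epsilon\in(0,1)$, choose $r_\epsilon\ge\ell$ beyond which it is at most $(1+\epsilon)Z_\ell/\ell^2$. Let $q'$ be the density of Theorem~\ref{thm:upper}(i) for the horizon $r_\epsilon$, and take $q=(1-\epsilon)F/\!\int F+\epsilon q'$. For $r\le r_\epsilon$, $V_r(q)\le V_r(q')/\epsilon$ is bounded independently of $T$. It follows that
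\[
  \limsup_{T\to\infty}\frac{\cost(T)}T\le\frac{1+\epsilon}{1-\epsilon}\Bigl(\frac{Z_\ell}\ell\Bigr)^2 .
\]
Letting $\epsilon\to0$ and using \eqref{eq:Z} proves the upper bound.

For the lower bound, apply \eqref{eq:lower} with $T_0=0$ and $s(t)=t$. The expectation there is at least $\E_t\|Q^t\|^{-1}$. If $\|Q^t\|$ converges in law to $\|Q\|$, its lower limit is at least $2\sqrt\chi$ by Fatou's lemma. \qed

\section{Linear reactions}\label{app:linear}

\subsection{Gaussian computations}\label{app:gauss}

We use two computations here and in Appendix~\ref{app:wfr}. First, let $n$ be the standard normal density on $\R$, let $Z\sim n$ and $\nu>0$, and let $Q(u)=e^{\nu uZ-\nu^2u^2/2}=n(Z-\nu u)/n(Z)$. Then $\|Q\|^2=\nu^{-1}n(Z)^{-2}\int_{-\infty}^Zn^2$, and so
\begin{equation}\label{eq:gauss_chi}
  \frac14\bigl(\E\|Q\|^{-1}\bigr)^2
  =\nu\biggl(\int_\R\frac{n(z)^2\dd z}{2\bigl(\int_{-\infty}^zn^2\bigr)^{1/2}}\biggr)^2
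  =\nu\int_\R n^2=\frac\nu{2\sqrt\pi}.
\end{equation}

Second, suppose that $b(y)=-\kappa y$ and that $g_\rho(t,y)-a_t^\top y$ does not depend on $y$. Given $Y_0$, the variable $\log\Gamma_T$ is Gaussian, with variance
\begin{equation}\label{eq:gauss_diff}
  \varsigma_T^2=2\gamma\int_0^T\Bigl|\int_u^Te^{-\kappa(t-u)}a_t\dd t\Bigr|^2\dd u .
\end{equation}
Hence $\E[\Gamma_T^2]=e^{\varsigma_T^2}\,\E\bigl[\E[\Gamma_T|Y_0]^2\bigr]\ge e^{\varsigma_T^2}M(T)^2$. Equality holds for the $q$ that makes $\E[\Gamma_T|Y_0]$ constant. Thus $\log\dcost(T)=\varsigma_T^2$.

\paragraph{Proof of Theorem~\ref{thm:ou}.}
The normalized solution is $\mathcal N(m_t,\Sigma_t)$ with $\Sigma_t=e^{-2\kappa t}\Sigma_0+\frac\gamma\kappa(1-e^{-2\kappa t})I$~\cite[Section~4.1]{houli}. The velocity is affine, with Jacobian $-\kappa I+\gamma\Sigma_t^{-1}$. The matrices $\Sigma_t$ commute, so $\nabla\Phi_t=\Sigma_t^{1/2}\Sigma_0^{-1/2}$. Label the particles by $z=\Sigma_0^{-1/2}(x-m_0)$. By \eqref{eq:W}, $W_t/\rho_0$ is proportional to $e^{\vartheta_t^\top z}$, where $\vartheta_t=\int_0^t\Sigma_u^{1/2}a\dd u$. In these labels,
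\begin{equation}\label{eq:ou_coordinates}
  p_t=\mathcal N(\vartheta_t,I),\qquad\Sigma_t^{-1/2}(X_t-m_t)=z-\vartheta_t .
\end{equation}
In particular, $\log V_T(\bar\rho_0)=|\vartheta_T|^2\sim\gamma|a|^2T^2/\kappa$.

Under $\E_t$ the vector $\xi=z-\vartheta_t$ is standard normal, and $Q^t(u)=\exp(\delta^\top\xi-|\delta|^2/2)$ with
\[
  \delta=\vartheta_{t+u}-\vartheta_t=u\sqrt{\gamma/\kappa}\,a+O(e^{-2\kappa t}),
\]
uniformly in $u\ge0$. The moment condition of Theorem~\ref{thm:constant} follows. For each $\xi$, the path $Q^t$ converges locally uniformly, and in $L^2(0,\infty)$ by dominated convergence. The limit is the path in \eqref{eq:gauss_chi} with $\nu=|a|\sqrt{\gamma/\kappa}$. This gives the asymptotics of $\cost$. Those of $\dcost$ follow from \eqref{eq:gauss_diff} with $a_t=a$. \qed

\subsection{The torus}

\paragraph{Proof of Theorem~\ref{thm:torus}.}
By the Krein--Rutman theorem and parabolic regularity, $e^{-\Lambda t}\rho_t$ converges exponentially fast in $C^2$ to a positive multiple of $\varphi$. Hence $\bar\rho_t\to\varphi$ uniformly, and $\|v_\rho(t)-v_\infty\|_\infty+|\bar g(t)-\Lambda|\le Ce^{-\delta t}$ for some $\delta>0$. We regard $Q^t$ as a function of the position $y=X_t$, which has law $\bar\rho_t$.

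(i) Let $B=1+\|\nabla v_\infty\|_\infty$. Gr\"onwall's inequality gives $|X_{t+u}-\Psi_uy|\le Ce^{Bu-\delta t}$, and therefore
\begin{equation}\label{eq:shadow}
  |\log Q^t(u,y)-\log Q(u,y)|\le Ce^{Bu-\delta t}.
\end{equation}
Since $g$ is bounded, Theorem~\ref{thm:constant} gives the upper bound. Choose $\theta\in(0,1)$ with $B\theta<\delta(1-\theta)$. The right-hand side of \eqref{eq:shadow} tends to zero uniformly for $t\ge(1-\theta)T$ and $u\le\theta T$. Proposition~\ref{prop:lower} with $T_0=(1-\theta)T$ and $s(t)=t$ then gives $\cost(T)\ge(1-o(1))\,\theta\chi T$.

(ii) By (i), we have to show that $\chi>0$ exactly when $\Psi$ is not conservative. The argument is that of Hopf's criterion. The eigenvalue equation reads $\nabla\!\cdot(\varphi v_\infty)=(g-\Lambda)\varphi$, so $\varphi(x)Q(u,x)=\varphi(\Psi_ux)\det\nabla\Psi_u(x)$. For measurable sets $E,E'$, a change of variables gives
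\begin{equation}\label{eq:duality}
  \int_E\varphi(x)\int_0^\infty Q(u,x)\one_{E'}(\Psi_ux)\dd u\dd x=\int_{E'}\varphi(y)\int_0^\infty\one_E(\Psi_{-u}y)\dd u\dd y .
\end{equation}
Let $h(x)=\|Q(\cdot,x)\|$. If $\chi>0$, then $E=\{h\le j\}$ has positive measure for some $j$. The cocycle property gives $Q(u,x)^2h(\Psi_ux)^2=\int_u^\infty Q(r,x)^2\dd r$. For $x\in E$ we obtain, as in \eqref{eq:sqrt},
\[
  j\ge h(x)=\int_0^\infty\frac{Q(u,x)}{2h(\Psi_ux)}\dd u\ge\frac1{2j}\int_0^\infty Q(u,x)\one_E(\Psi_ux)\dd u .
\]
So \eqref{eq:duality} is finite for $E'=E$, and $\Psi$ is not conservative.

Conversely, suppose that $\Psi$ is not conservative. After passing to a subset, there are a set $E$ of positive measure and a number $j$ such that the backward orbit of each point of $E$ spends time at most $j$ in $E$. The same then holds for every backward orbit. Taking $E'=\T^d$ in \eqref{eq:duality} shows that $Q(\cdot,x)\in L^1$ for almost every $x\in E$. Since $\log Q$ is Lipschitz in $u$, such a path is bounded and lies in $L^2$. Hence $\chi>0$.

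If $b$ is a gradient, so is $v_\infty$, and every orbit spends finite time in $\{|v_\infty|>\eta\}$ for each $\eta>0$. The flow is then conservative only if $v_\infty\equiv0$, which forces $g\equiv\Lambda$.

(iii) At a hyperbolic sink, $g-\Lambda=\nabla\!\cdot v_\infty<0$. Choose a small ellipsoid around it on which $g-\Lambda\le-2c$ and on whose boundary $v_\infty$ points strictly inward. For large $t$, the ellipsoid is forward invariant for $v_\rho$, and $g-\bar g(t)\le-c$ on it. Let $\Psi_\ell y$ lie in its interior. Then so does $X_{t+\ell}$ for large $t$, and hence $Q^t(u,y)\le C(y)e^{-cu}$ for all $u$. By \eqref{eq:shadow} and dominated convergence, $\|Q^t(\cdot,y)\|\to\|Q(\cdot,y)\|$ for almost every $y$. The second part of Theorem~\ref{thm:constant} applies.

(iv) This is the standard strict convexity of the principal eigenvalue. Let $\mathcal L=\gamma\Delta+b\cdot\nabla$, and let $\psi>0$ solve $(\mathcal L+g)\psi=\Lambda\psi$. If $g$ is not constant, neither is $\psi$, and
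\[
  (\mathcal L+2g)\psi^2=2\Lambda\psi^2+2\gamma|\nabla\psi|^2 .
\]
Integrating against the positive adjoint eigenfunction of $\mathcal L+2g$ shows that its principal eigenvalue $\Lambda_2$ exceeds $2\Lambda$. For every $q$, the Feynman--Kac formula gives $\E[\Gamma_T^2]\ge ce^{\Lambda_2T}\int\rho_0^2/q\ge ce^{\Lambda_2T}M(0)^2$, while $M(T)\le Ce^{\Lambda T}$. \qed

\section{The Fisher--KPP equation}\label{app:kpp}

Rescaling time, space and density, we take $\gamma=k=K=1$. This changes the cutoffs in $q_T$ by constant factors, which does not affect the proof. Let $R(t)=2t-\frac{d+2}2\log t$. Let $\phi$ be the decreasing solution of
\[
  \phi''+2\phi'+\phi(1-\phi)=0,\qquad\phi(-\infty)=1,\quad\phi(+\infty)=0 .
\]
Up to translation, it is the only non-constant solution with values in $[0,1]$, and it decays exponentially at $+\infty$. We use two published results.
\begin{enumerate}
  \item[(F1)] Let $\hat\rho$ solve \eqref{eq:kpp} with continuous radial data satisfying $\one_{B_1}\le\hat\rho_0\le\one_{B_2}$. Then, for a suitable translate $\phi$, $\sup_y|\hat\rho(t,y)-\phi(|y|-R(t))|\to0$. This is the radial case of~\cite[Theorem~1.1]{rrr}; for $d=1$ see also~\cite{bramson}.
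  \item[(F2)] A solution of $\partial_tU=\partial_{zz}U+U(1-U)$ on $\R\times\R$ that lies between two translates of $\phi(z-2t)$ is itself such a translate~\cite[Theorem~3.5]{bh}.
\end{enumerate}

\subsection{Estimates behind the front}

Let $\rho_0$ be a multiple of a Gaussian mixture. Comparison with the logistic equation gives $\rho\le1+Ce^{-t}$, so
\begin{equation}\label{eq:g_bounds}
  -Ce^{-t}\le g_\rho\le1 .
\end{equation}
By parabolic regularity, $\nabla\rho$ is bounded on $[0,\infty)\times\R^d$. Each $f=\partial_i\rho$ solves $\partial_tf=\Delta f+(1-2\rho)f$, so $|\partial_i\rho|\le e^te^{t\Delta}|\nabla\rho_0|$. Also $\rho\ge c\,e^{t\Delta}\rho_0$ by \eqref{eq:g_bounds}. A Gaussian computation for each component gives $e^{t\Delta}|\nabla\rho_0|\le C_T(1+|y|)\,e^{t\Delta}\rho_0$ for $t\le T$. Thus $v_\rho$ grows at most linearly, and Assumption~\ref{ass:flow} holds.

For large $t_1$, the function $\hat\rho(t_1)\ge e^{t_1\Delta}\hat\rho_0$ dominates a multiple of $\rho_0$. Since $c\hat\rho$ is a subsolution for $c\le1$ and $C\hat\rho$ is a supersolution for $C\ge1$,
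\begin{equation}\label{eq:sandwich}
  c\,\hat\rho(t,y)\le\rho(t,y)\le C\hat\rho(t+t_1,y).
\end{equation}

\begin{lemma}\label{lem:bulk}
There are $t_0,c_0,D_0>0$ such that, for $t\ge t_0$:
\begin{enumerate}
  \item[(i)] if $|y|\le R(t)$, then $\rho\ge c_0$ and $|1-\rho|+|\nabla\log\rho|\le Ce^{-c(R(t)-|y|)}$;
  \item[(ii)] $M(t)=\frac\omega d(2t)^d\bigl(1+O(t^{-1}\log t)\bigr)$;
  \item[(iii)] if a characteristic has depth $D(t):=R(t)-|X_t|\ge D_0$, then
  \[
    \int_t^\infty\bigl(|g_\rho(u,X_u)|+|\dot X_u|\bigr)\dd u\le Ce^{-cD(t)} .
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:sandwich} and (F1), $\rho\ge c_0$ on $\{t\ge t_0',\ |y|\le R(t)\}$ for some $t_0'\ge1$. Let $t\ge3t_0'$ and $D=(R(t)-|y|)/3$. Since $R'\le2$ and $D\le2t/3$, the cylinder $[t-D,t]\times B(y,D)$ lies in this set. The bounded function $f=1-\rho$ solves $\partial_tf=\Delta f-\rho f$. The Feynman--Kac formula on the cylinder gives
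\[
  |f(t,y)|\le Ce^{-c_0D}+C\,\mathbb P\Bigl(\sup_{u\le D}|\sqrt2B_u|\ge D\Bigr)\le Ce^{-cD}.
\]
Interior parabolic estimates give the same bound for the gradient.

(ii) The lower bound follows from (i). For the upper bound, use $\rho\le1+Ce^{-t}$ on $B_{2t}$. Outside this ball, use $\rho\le e^te^{t\Delta}\rho_0\le C\exp\bigl(t-\frac{|y|^2}{4(t+t_1)}\bigr)\le Ce^{2t-|y|}$.

(iii) Take $t_0$ so large that $R'\ge\frac32$, and $D_0$ so large that $|v_\rho|\le\frac12$ at depth at least $D_0$. The depth then grows at rate at least one, and it remains to integrate (i).
\end{proof}

\subsection{The cost}

\paragraph{Proof of Theorem~\ref{thm:kpp}.}
By \eqref{eq:g_bounds}, we can choose $\underline g(t)=-C_1e^{-t}<g_\rho$. The clock of Theorem~\ref{thm:upper}(ii) then has $\dot s>0$, and Lemma~\ref{lem:bulk}(ii) gives
\[
  s(t)=\log\frac{M(t)}{M(0)}+C_1(1-e^{-t})=d\log t+O(1),\qquad t\ge1 .
\]
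Hence $\cost(T)\le\frac d2\log T+O(1)$.

For the lower bound we use the same clock. Along a characteristic, $p_u/p_t=e^{s(t)-s(u)}\exp\int_t^u(g_\rho-\underline g)$, so
\[
  \int_t^T\frac{p_u^2}{p_t^2}\dd s(u)\le\frac12\exp\Bigl(2\int_t^\infty(g_\rho-\underline g)\dd u\Bigr).
\]
By Lemma~\ref{lem:bulk}, the particles of depth at least $\sqrt t$ carry a fraction $1-O(t^{-1/2})$ of the mass, and for them the exponent is $O(e^{-c\sqrt t})$. The expectation in \eqref{eq:lower} is therefore at least $\sqrt2(1-Ct^{-1/2})$ for $t\ge T_0$, with $T_0$ large and fixed. The clock increases by $O(1)$ on each dyadic interval, so $\int_1^\infty t^{-1/2}\dd s(t)<\infty$. For large $T$, Proposition~\ref{prop:lower} gives
\[
  \cost(T)\ge\frac{2(S-C)^2}{4S}\ge\frac S2-C=\frac d2\log T-O(1).
\]

For diffusing particles, $q=\bar\rho_0$ gives $\Gamma_T\le M(0)e^T$, so $\dcost(T)\le Ce^T$. Now let $q$ be arbitrary, fix $\epsilon\in(0,1)$, and consider the event $E=\{|Y_T-Y_0|\ge2(1-\epsilon)T\}$. Its probability is $e^{-(1-\epsilon)^2T+o(T)}$ and does not depend on $q$. For large $T$, Lemma~\ref{lem:bulk} gives
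\[
  \E[\Gamma_T\one_E]\ge\int_{|y|\ge(2-\epsilon)T}\rho_T-e^T\int_{|x|\ge\epsilon T}\rho_0\ge c_\epsilon M(T).
\]
By the Cauchy--Schwarz inequality, $\dcost(T)\ge c_\epsilon^2/\mathbb P(E)$. Finally let $\epsilon\to0$. \qed

\subsection{The radial front}

From now on $\rho_0=Ae^{-|x|^2/(2\sigma^2)}$. The solution is radial and, by the maximum principle, non-increasing in the radius. We write it as $\rho(t,r)$.

\begin{lemma}\label{lem:front}
After increasing $t_0$, the following hold.
\begin{enumerate}
  \item[(i)] For $t\ge t_0$ and $z\ge0$, $\rho(t,R(t)+z)\le Ce^{-z/4}$.
  \item[(ii)] Every sequence $\tau_n\to\infty$ has a subsequence along which $\rho(\tau_n+t,R(\tau_n)+z)$ converges in $C^1_{\mathrm{loc}}(\R^2)$ to a translate of $\phi(z-2t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) It is enough to consider large $z$. Let $r=R(t)+z$ and $\epsilon=\min\{\rho(t,r),\frac12\}$, so that $\rho(t)\ge\epsilon\one_{B_r}$. Let $\zeta$ solve $\dot\zeta=\zeta(1-\zeta)$ with $\zeta(0)=\epsilon$. Since $0\le e^{u\Delta}\one_{B_r}\le1$, the product $\zeta(u)\,e^{u\Delta}\one_{B_r}$ is a subsolution, and it lies below $\rho(t+u)$. Take $u=z/4$. Then $\sqrt u/r\le r^{-1/2}$ is small, so $e^{u\Delta}\one_{B_r}\ge\frac14$ on the sphere of radius $r$. Thus $\rho(t+u,r)\ge\zeta(u)/4$.

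On the other hand, $r\ge R(t+u)+z/2$. By \eqref{eq:sandwich} and (F1), $\rho(t+u,r)<\frac18$ when $z$ and $t$ are large. Hence $\zeta(u)<\frac12$, which implies $\rho(t,r)=\epsilon\le e^{-u}$.

(ii) By parabolic estimates, a subsequence converges to a solution $U$ of the one-dimensional equation on $\R\times\R$. In the frame $\xi=z-2t$, \eqref{eq:sandwich} and (F1) give, for all times,
\[
  c\,\phi(\xi)\le U\le\min\{1,C\phi(\xi-2t_1)\}.
\]
The left-hand side is a stationary subsolution in this frame. The solution that starts from it increases to a stationary solution between $c\phi$ and $\phi$, which must be a translate of $\phi$. Starting the comparison at earlier and earlier times shows that $U$ lies above this translate. Likewise, the solution that starts from the right-hand side decreases to a stationary solution between $\phi(\cdot-2t_1)$ and $C\phi(\cdot-2t_1)$, with values in $[0,1]$. This is again a translate of $\phi$, and $U$ lies below it. Now (F2) applies.
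\end{proof}

\subsection{Final positions and weights}

\paragraph{Proof of Proposition~\ref{prop:stop}.}
All limits below are taken as $|x|\to\infty$. The radius $r(t)=|\Phi_t(x)|$ is non-decreasing. Define
\[
  \alpha(t)=\rho(t,r(t)),\qquad
  m(t)=\int_{|y|>r(t)}\rho_t=\int_{|x'|>|x|}W_t(x')\dd x',\qquad
  w(t)=m(0)\,\frac{W_t(x)}{\rho_0(x)} .
\]
Then $\dot w/w=1-\alpha$ and $\dot m=\int_{|y|>r(t)}\rho(1-\rho)$. Radial monotonicity gives
\begin{equation}\label{eq:m}
  1-\alpha\le\dot m/m\le1 .
\end{equation}
Fix $0<\eta<\min\{c_0,\frac12\}$, and let $\tau$ be the first time at which $\alpha=\eta$. Define $z_\eta$ by $\phi(z_\eta)=\eta$, and let $\mu_\eta=\int_{z_\eta}^\infty\phi$.

\emph{Arrival of the front.} The time $\tau$ is finite, because otherwise $m\le M$ would grow exponentially by \eqref{eq:m}. Also $\tau\to\infty$, because $\rho(t,r)\to0$ as $r\to\infty$, locally uniformly in $t$. By Lemma~\ref{lem:bulk}(i), $r(t)>R(t)$ for $t_0\le t\le\tau$. Hence $r(t)\ge1+t$ on $[0,\tau]$ for large $|x|$. By Lemma~\ref{lem:front}(i), $r(\tau)-R(\tau)\le C_\eta$. Lemma~\ref{lem:front}(ii) and the condition $\alpha(\tau)=\eta$ then give
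\begin{equation}\label{eq:profile}
  \rho(\tau+t,r(\tau)+z)\to\phi(z_\eta+z-2t)\quad\text{in }C^1_{\mathrm{loc}},
  \qquad
  m(\tau)\sim\omega(2\tau)^{d-1}\mu_\eta .
\end{equation}
The second statement uses Lemma~\ref{lem:front}(i) for dominated convergence.

\emph{Before the front.} Since $\nabla\rho$ is bounded, $m(t)\ge c\,r(t)^{d-1}\alpha(t)^2$. By \eqref{eq:m}, $m(t)\le m(\tau)e^{-(\tau-t)/2}$ for $t\le\tau$. Using $(1+\tau)/(1+t)\le1+\tau-t$, we obtain, for large $|x|$,
\[
  \alpha(t)^2\le C\mu_\eta(1+\tau-t)^{d-1}e^{-(\tau-t)/2},\qquad
  I:=\int_0^\tau\alpha\dd t\le C\sqrt{\mu_\eta},
\]
where $C$ does not depend on $\eta$. Now $w(\tau)=m(0)e^{\tau-I}$, and \eqref{eq:m} gives $m(0)e^{\tau-I}\le m(\tau)\le m(0)e^\tau$. Therefore
\begin{equation}\label{eq:before}
  e^{-C\sqrt{\mu_\eta}}\le\frac{w(\tau)}{m(\tau)}\le1,\qquad
  \tau=\log\frac{m(\tau)}{m(0)}+O(1)\sim\frac{|x|^2}{2\sigma^2}.
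\end{equation}

\emph{Passage through the front.} Let $G(z)=\int_z^\infty\phi(1-\phi)=\phi'(z)+2\phi(z)$. Then $G>0$ and $G(-\infty)=2$. By \eqref{eq:profile}, $z_\eta+r(\tau+t)-r(\tau)-2t$ converges locally uniformly in $t$ to the solution of
\[
  \dot\xi=-\frac{\phi'(\xi)}{\phi(\xi)}-2=-\frac{G(\xi)}{\phi(\xi)},\qquad\xi(0)=z_\eta .
\]
This solution tends to $-\infty$, and along it $\frac{\mathrm d}{\mathrm dt}\log G(\xi)=1-\phi(\xi)$. For each fixed $\ell$, it follows that
\[
  \frac{w(\tau+\ell)}{w(\tau)}\to\frac{G(\xi(\ell))}{G(z_\eta)}.
\]
The depth at time $\tau+\ell$ is at least $z_\eta-\xi(\ell)-C_\eta-o(1)$, which is large when $\ell$ is large. By Lemma~\ref{lem:bulk}(iii), $r(\infty)$ and $w(\infty)$ exist, and letting $\ell\to\infty$ gives
\begin{equation}\label{eq:after}
  r(\infty)=r(\tau)+O(1)\sim2\tau\sim\frac{|x|^2}{\sigma^2},\qquad\frac{w(\infty)}{w(\tau)}\to\frac2{G(z_\eta)} .
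\end{equation}
Particles that start closer to the origin have larger depth, so Lemma~\ref{lem:bulk}(iii) applies to them from the same time on. Thus $\Phi_\infty$ and $W_\infty$ exist everywhere, and $\sup_tW_t$ is locally bounded.

\emph{Conclusion.} We have $(1-\eta)\mu_\eta\le G(z_\eta)\le\mu_\eta$. By \eqref{eq:profile}--\eqref{eq:after}, all limit points of
\[
  \frac{w(\infty)}{2\omega\,(|x|^2/\sigma^2)^{d-1}}
\]
lie in $[e^{-C\sqrt{\mu_\eta}},(1-\eta)^{-1}]$. The ratio does not depend on $\eta$, so it tends to one. Since $m(0)/\rho_0(x)\sim\omega\sigma^2|x|^{d-2}$, we obtain $W_\infty(x)\sim2|x|^d/\sigma^{2d}$. Undoing the scaling gives the stated constants. \qed

\subsection{The explicit distribution}

\paragraph{Proof of Theorem~\ref{thm:explicit}.}
By \eqref{eq:g_bounds}, $W_t\le e^{Ce^{-t}}W_\infty$ and $W_t\le e^t\rho_0$. We use the first bound for $|x|^2\le2\sigma^2t$ and the second elsewhere. As $t\to\infty$, Proposition~\ref{prop:stop} gives
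\[
  \int W_t^2\,|x|^d\dd x\le(1+o(1))\int_{|x|^2\le2\sigma^2t}\frac{4|x|^{3d}}{\sigma^{4d}}\dd x+O(t^{d-1})=(1+o(1))\,\frac\omega d(2t)^{2d}.
\]
By Lemma~\ref{lem:bulk}(ii), for each $\delta>0$ there is $t_\delta$ such that $\omega\int p_t^2|x|^d\dd x\le d+\delta$ for $t\ge t_\delta$.

Let $t_\delta\le t\le T$. The annulus $1\le|x|\le r_T$ contributes at most $(d+\delta)\log r_T/(1-\epsilon_T)$ to $V_t(q_T)$. Elsewhere we use $q_T\ge\epsilon_T\bar\rho_0$. The unit ball contributes at most $C/\epsilon_T$, because $\sup_tW_t$ is locally bounded. The exterior contributes at most $C\epsilon_T^{-1}e^{2T}\int_{|x|>r_T}\rho_0$, which tends to zero. For $t\le t_\delta$, we have $V_t(q_T)\le V_t(\bar\rho_0)/\epsilon_T\le Ce^{t_\delta}/\epsilon_T$. Since $1/\epsilon_T=o(\log T)$ and $\log r_T\sim\frac12\log T$, we get $\sup_{t\le T}V_t(q_T)\le(\frac d2+o(1))\log T$. Theorem~\ref{thm:kpp} gives the reverse inequality.

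Finally, $V_T(\bar\rho_0)\le Ce^T$. For $\epsilon\in(0,1)$, let $E=\{|x|^2\ge2(1-\epsilon)\sigma^2T\}$. Proposition~\ref{prop:stop} gives $\int_{E^c}W_T\le(1+o(1))\frac\omega d(2(1-\epsilon)T)^d$, so $\int_Ep_T\ge c_\epsilon>0$ for large $T$. By the Cauchy--Schwarz inequality, $V_T(\bar\rho_0)\ge c_\epsilon^2/\int_E\bar\rho_0=e^{(1-\epsilon)T+o(T)}$. \qed

\section{Wasserstein--Fisher--Rao gradient flows}\label{app:wfr}

\paragraph{Proof of Theorem~\ref{thm:wfr}.}
(i) Write
\[
  h=\log\frac{\bar\rho_t}{\rho_*},\qquad\mathcal A=\int\bar\rho_th,\qquad\mathcal B=-\int\rho_*h,\qquad\mathcal S=\int\bar\rho_t(h-\mathcal A)^2 .
\]
Both $\mathcal A$ and $\mathcal B$ are non-negative, and their sum at $t=0$ is $\Jef$. We have $g_\rho-\bar g=-\beta(h-\mathcal A)$, and so $\partial_t\bar\rho=\gamma\nabla\!\cdot(\bar\rho\nabla h)-\beta\bar\rho(h-\mathcal A)$. Integration by parts gives the identities of~\cite{carrillo,crucinio},
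\[
  \dot{\mathcal A}=-\gamma\int\bar\rho|\nabla h|^2-\beta\mathcal S,\qquad
  \dot{\mathcal B}=-\gamma\int\rho_*|\nabla h|^2-\beta(\mathcal A+\mathcal B).
\]
Keeping the variance term, we get $\frac{\mathrm d}{\mathrm dt}\bigl[e^{\beta t}(\mathcal A+\mathcal B)\bigr]\le-\beta e^{\beta t}\mathcal S$. Hence $\int_0^\infty\beta e^{\beta t}\mathcal S\dd t\le\Jef$. The length in Theorem~\ref{thm:upper}(i), with $T=\infty$, therefore satisfies
\[
  L\le\frac12\int_0^\infty\beta\sqrt{\mathcal S}\dd t
  \le\frac12\Bigl(\int_0^\infty\beta e^{\beta t}\mathcal S\dd t\Bigr)^{1/2}\Bigl(\int_0^\infty\beta e^{-\beta t}\dd t\Bigr)^{1/2}\le\frac12\sqrt{\Jef}.
\]

(ii) Define $h$, $\mathcal A$ and $\mathcal S$ with $\bar\mu$ in place of $\bar\rho$. Since $v=R_v-\gamma\nabla h$,
\[
  \dot{\mathcal A}=\int\bar\mu\,\nabla h\cdot(R_v-\gamma\nabla h)-\beta\mathcal S\le\frac1{4\gamma}\int\bar\mu|R_v|^2-\beta\mathcal S .
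\]
Thus $\int_0^T\beta\mathcal S\dd t\le\KL(\rho_0\|\rho_*)+J_{\mathrm{reg}}(v)/(4\gamma)$. The claim follows from Theorem~\ref{thm:upper}(i) and $L\le\frac12\bigl(\beta T\int_0^T\beta\mathcal S\dd t\bigr)^{1/2}$.

(iii) Here $\Jef=|m_0|^2$, and we may assume $m_0\ne0$. Substitution shows that $\bar\rho_t=\mathcal N(m_t,I)$ with $m_t=e^{-(\beta+\gamma)t}m_0$, and that $v_\rho=-\gamma m_t$. Hence
\[
  p_t=\mathcal N\Bigl(m_0-s(t)\frac{m_0}{|m_0|},\,I\Bigr),\qquad s(t)=\frac{\beta|m_0|}{\beta+\gamma}\bigl(1-e^{-(\beta+\gamma)t}\bigr),
\]
and $\log V_T(\rho_0)=s(T)^2$. In the clock $s$, the ratio $p_u/p_t$ under $\E_t$ is an initial segment of the path in \eqref{eq:gauss_chi} with $\nu=1$. Extending this path to $(0,\infty)$ only decreases the right-hand side of \eqref{eq:lower}, so $\cost(T)\ge s(T)/(2\sqrt\pi)$. Finally, \eqref{eq:gauss_diff} with $\kappa=\gamma$ and $a_t=-\beta m_t$ gives
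\[
  \log\dcost(T)\to2\gamma\int_0^\infty\frac{\beta^2|m_u|^2}{(\beta+2\gamma)^2}\dd u=\frac{\gamma\beta^2|m_0|^2}{(\beta+\gamma)(\beta+2\gamma)^2}.
\]
This proves the theorem. \qed

\end{document}
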